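# SCALARIZATION AND OPTIMALITY CONDITIONS FOR NONCONVEX VECTOR EQUILIBRIUM PROBLEMS UNDER IMPROVEMENT SETS: BOUNDS OF OPTIMAL ORDER IN THE CONVEXITY DEFECT

Claude

*Autonomous unpublished manuscript*

We study set-valued vector equilibrium problems under improvement sets in real linear spaces. Nonconvexity is measured by a two-point defect $\delta$, which vanishes for v-nearly subconvexlike data. For a solid ordering cone, and with no convexity assumption, weakly efficient solutions are characterized by balls of normalized positive functionals of radius $\min\{1,4\nu\delta\}$. Here $\nu$ depends only on the cone and a chosen core point. For every solid cone this radius is optimal up to an absolute constant factor. Under a normalized Slater condition and $\delta<1/4$, Henig proper efficiency for a given dilating cone is characterized by sets of multipliers of diameter at most $\min\{1,16\nu\delta\}$. The threshold $1/4$ and the order of the diameter are optimal. The case $\delta=0$ gives two theorems of Liang, He and Zhang.

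**Keywords:** Vector equilibrium problems; Improvement sets; Approximate convexity; Scalarization; Optimality conditions

**MSC2020:** 49K27; 90C26; 90C29; 46B07

## 1. Introduction

Improvement sets allow exact and approximate solutions of vector problems to be treated together. Chicco et al. [1] introduced them in finite dimensions, Gutiérrez et al. [2] carried them to topological linear spaces, and Chen et al. [3] applied them to vector equilibrium problems. Using the vector closure of Adán and Novo [4], Gutiérrez et al. [5] obtained scalarization theorems and multiplier rules in spaces without topology. Gutiérrez [6] treated cones with empty interior through quasi interiors. For set-valued equilibrium problems in real linear spaces, Liang, He and Zhang [7] characterized weakly efficient solutions by one linear functional, and constrained Henig proper efficient solutions by one pair of multipliers. Both theorems assume that the vector closure of a certain image cone is convex.

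Without convexity, nonlinear functionals are needed. The functional of Gerth and Weidner [8], studied in real linear spaces in [9], characterizes weak efficiency for arbitrary data and a solid cone. However, it is the maximum of *all* normalized positive functionals, even for an almost convex problem. Kasimbeyli [10], García-Castaño et al. [11] and Günther et al. [12] used sums of a linear functional and a multiple of the norm, under separation properties of the cones involved. García-Castaño and Melguizo-Padial [13] used set-valued multipliers. To our knowledge, these works do not determine how far from linear the functional must be when convexity fails by a given amount.

We determine this up to an absolute constant. First, for a solid cone, we remove the convexity assumption of [7, Theorem 3.1]. The single functional becomes a ball of radius $\min\{1,4\nu\delta\}$, where the defect $\delta$ is computed from pairs of points and $\nu$ is an index of the cone. We prove a lower bound of the same order for every solid cone. The index is at most $4$ for Lorentz cones of any dimension, equals $\log_2\log_2m+O(1)$ for $\mathbb R^m_+$, and is infinite for the positive cone of $\ell_\infty$. Second, keeping the Slater condition, we replace the convexity assumption of [7, Theorem 4.1] by $\delta<1/4$, and show that $\delta\le1/4$ is not enough. Benson proper efficiency is not considered.

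Several tools come from elsewhere. Maxima over sets of weights are the robust weighted sums of Hu and Mehrotra [14]. Kalton [15] showed that quasi-linear functionals on B-convex spaces are close to linear ones, and Ribe [16] gave a counterexample on $\ell_1$. Casini and Papini [17] and Dilworth et al. [18] related approximate convexity to B-convexity. Our Lemma 3.1 is a one-sided, order-preserving counterpart of Kalton's theorem, proved by Maurey's sampling method [19]. Our lower bound combines Ribe's function with a theorem of Mendelson and Vershynin [20].

Section 2 introduces the defect and the index. Section 3 treats weakly efficient solutions, and Section 4 treats Henig proper efficient solutions of the constrained problem.

## 2. Preliminaries

Let $X,Y,Z$ be real linear spaces, and let $C\subset Y$ and $D\subset Z$ be nontrivial pointed convex cones. For a nonempty subset $K$ of a real linear space, put $\operatorname{cone}(K)=\{\lambda k\mid\lambda\ge0,\ k\in K\}$. We write $K^+$ for the set of linear functionals that are nonnegative on $K$, and $\operatorname{cor}(K)$ for the algebraic interior. The set $K$ is solid if $\operatorname{cor}(K)\neq\emptyset$. A point $k$ belongs to the vector closure $\operatorname{vcl}(K)$ if $k+\lambda_nv\in K$ for some vector $v$ and some sequence $\lambda_n\to0^+$. Set-valued mappings have nonempty values, and $\infty\cdot0=0$.

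**Lemma 2.1** ([4]). If $K\ne\emptyset$ and $P$ is a nontrivial solid convex cone, then $\operatorname{vcl}(\operatorname{cone}(K)+P)=\operatorname{vcl}(\operatorname{cone}(K+P))$ and $\operatorname{cor}(K+P)=K+\operatorname{cor}(P)$.

**Definition 2.1** ([2, 5]). A nonempty set $E\subset Y$ is an improvement set if $0\notin E$ and $E+C=E$. A mapping $H$ is v-nearly $K$-subconvexlike on $A$ if $\operatorname{vcl}(\operatorname{cone}(H(A)+K))$ is convex.

The following notions will be used in both $Y$ and $Y\times Z$. Let $W$ be a real linear space, $P\ne W$ a convex cone in $W$, and $q\in\operatorname{cor}(P)$. Put
$$\Phi=\{\varphi\in P^+\mid\varphi(q)=1\},\qquad \xi(w)=\inf\{t\in\mathbb R\mid tq-w\in P\}.$$
It is well known (see [8, 9]) that $\xi$ is finite and sublinear, and that $\xi(w)<0$ if and only if $w\in-\operatorname{cor}(P)$. Its linear minorants are the elements of $\Phi$, so $\xi(w)=\max_{\varphi\in\Phi}\varphi(w)$ by the Hahn–Banach theorem. Define
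$$\mu(w)=-\xi(-w)=\min_{\varphi\in\Phi}\varphi(w),\qquad \|w\|=\xi(w)-\mu(w).$$
Then $\|\cdot\|$ is a seminorm and $\|q\|=0$.

The distance between $\varphi,\varphi'\in\Phi$ is the least $\eta\ge0$ with $|\varphi-\varphi'|\le\eta\|\cdot\|$ on $W$. It never exceeds $1$. Let $\Phi_\eta(\varphi)$ be the closed ball of $\Phi$ with center $\varphi$ and radius $\eta$, and put
$$s_{\varphi,\eta}(w)=\sup\{\varphi'(w)\mid\varphi'\in\Phi_\eta(\varphi)\}.$$
Thus $s_{\varphi,0}=\varphi$ and $s_{\varphi,1}=\xi$. For $P=\mathbb R^m_+$ and $q=(1,\dots,1)$, the set $\Phi$ is the simplex of weights with the total variation distance.

**Lemma 2.2.** The supremum defining $s_{\varphi,\eta}(w)$ is attained, and
$$s_{\varphi,\eta}(w)=\inf_{p\in P}\{\varphi(w+p)+\eta\|w+p\|\}.$$

**Proof.** The right-hand side $h(w)$ satisfies $\varphi\le h\le\varphi+\eta\|\cdot\|$, is sublinear, and is nonpositive on $-P$. Hence a linear functional $\varphi'$ satisfies $\varphi'\le h$ if and only if $\varphi'\in P^+$ and $\varphi'\le\varphi+\eta\|\cdot\|$. The last inequality at $\pm q$ gives $\varphi'(q)=1$. So the linear minorants of $h$ form $\Phi_\eta(\varphi)$, and the Hahn–Banach theorem applies. □

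**Definition 2.2.** For $\emptyset\ne M\subset W$, let $N(M)=\operatorname{vcl}(\operatorname{cone}(M)+P)$. The *convexity defect* of $M$ is
$$\delta(M)=\inf\{\delta\ge0\mid u+v+\delta(\|u\|+\|v\|)q\in N(M),\ \forall u,v\in N(M)\}.$$

**Definition 2.3.** Let $\delta\ge 0$. A positively homogeneous function $f:W\to\mathbb R$ is *$\delta$-admissible* if $f(w+tq)=f(w)+t$ and $f(w+p)\ge f(w)$ for all $w\in W$, $t\in\mathbb R$, $p\in P$, and
$$f(u+v)\ge f(u)+f(v)-\delta(\|u\|+\|v\|),\quad\forall u,v\in W.\tag{1}$$

Since $w+tq-w'\in P$ for $t>\xi(w'-w)$, such a function satisfies
$$\mu(w'-w)\le f(w')-f(w)\le\xi(w'-w),\quad\text{and in particular}\quad\mu\le f\le\xi.\tag{2}$$

**Lemma 2.3.** Let $\emptyset\ne M\subset W$ and $N=N(M)$.

(i) $\delta(M)\le1/2$, and $\delta(M)=0$ if and only if $N$ is convex. This is the case whenever $\operatorname{vcl}(\operatorname{cone}(M))$ is convex.

(ii) If $M\cap(-\operatorname{cor}(P))=\emptyset$, then $N=\{f\ge0\}$ for a $\delta(M)$-admissible function $f$.

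(iii) Let $f$ be $\delta$-admissible and $M\subset\{f\ge0\}\subset N$. Then $N=\{f\ge0\}$ and $\delta(M)\le\delta$. If moreover $\emptyset\ne\Lambda\subset\Phi_\eta(\varphi)$ and $\sup_{\varphi'\in\Lambda}\varphi'\ge0$ on $M$, then $f\le\varphi+\eta\|\cdot\|$.

**Proof.** We first note that
$$N=\{w\mid w+tq\in\operatorname{cone}(M)+P,\ \forall t>0\}.\tag{3}$$
Indeed, if $w+\lambda_nv\in\operatorname{cone}(M)+P$ with $\lambda_n\to0^+$, we may add $tq-\lambda_nv$, which lies in $P$ for large $n$. The other inclusion is clear. So $N$ is a cone, $N+P=N$, and $w\in N$ whenever $w+tq\in N$ for all $t>0$. In particular, the infimum in Definition 2.2 is attained when it is finite.

(i) If $M$ meets $-\operatorname{cor}(P)$, then $N=W$ and $\delta(M)=0$. Otherwise $\xi\ge0$ on $M$, and hence on $N$ by (3). For $u,v\in N$ we then have $\mu(v+\|v\|q)=\xi(v)\ge0$, so $u+v+\|v\|q\in N$. Since we may assume $\|v\|\le\|u\|$, it follows that $\delta(M)\le1/2$. Also, $\delta(M)=0$ means $N+N\subset N$.

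If $\operatorname{vcl}(\operatorname{cone}(M))$ is convex, then $\operatorname{vcl}(\operatorname{cone}(M))+P$ is a convex cone contained in $N$. By (3) it contains $u+tq$ and $v+tq$ for all $u,v\in N$ and $t>0$. Hence $u+v\in N$.

(ii) Put $f(w)=\sup\{t\mid w-tq\in N\}$. From $P\subset N\subset\{\xi\ge0\}$ we get $\mu\le f\le\xi$. The supremum is attained, so $N=\{f\ge0\}$. Definition 2.2, applied to $u-f(u)q$ and $v-f(v)q$, gives (1). The other properties hold because $N$ is a cone and $N+P=N$.

(iii) By (3), $f\ge0$ on $M$ implies $f\ge0$ on $N$. So $N=\{f\ge 0\}$, and (1) gives $\delta(M)\le\delta$. Likewise $\sup_{\varphi'\in\Lambda}\varphi'\ge0$ on $N$. Evaluating at $w-f(w)q$ gives $f(w)\le\sup_{\varphi'\in\Lambda}\varphi'(w)\le\varphi(w)+\eta\|w\|$. □

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent uniform random signs, and let $\mathbb E$ denote expectation.

**Definition 2.4.** The *index* of $(P,q)$ is $\nu=\inf\{k\in\{0,1,2,\dots\}\mid r_{2^k}\le1/4\}$, where $\inf\emptyset=\infty$ and
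$$r_n=\sup\Big\{\mathbb E\Big\|\frac1n\sum_{i=1}^n\varepsilon_iw_i\Big\|\ \Big|\ \|w_1\|,\dots,\|w_n\|\le1\Big\}.$$

Clearly $\nu=0$ if and only if $\|\cdot\|\equiv0$. The condition $\nu<\infty$ is one of the usual forms of B-convexity of the normed space $W/\{\|\cdot\|=0\}$.

**Lemma 2.4** ([21]). If $T\subset\mathbb R^n$ is a finite set of vectors of Euclidean norm at most $r$, then $\mathbb E\max_{a\in T}\sum_i\varepsilon_ia_i\le r\sqrt{2\ln|T|}$.

A set $I\subset\{1,\dots,n\}$ is *$t$-shattered* by $T\subset\mathbb R^n$ if there are numbers $h_i$, $i\in I$, with the following property. For every $J\subset I$, some $a\in T$ has $a_i\le h_i$ on $J$ and $a_i\ge h_i+t$ on $I\setminus J$.

**Lemma 2.5** ([20, Theorem 1]). There are absolute constants $K_0,c_0>0$ such that, for $0<t<1$, every $T\subset[0,1]^n$ can be covered by at most $(2/t)^{K_0d}$ Euclidean balls of radius $t\sqrt n$. Here $d$ is the largest cardinality of a set that is $c_0t$-shattered by $T$.

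In the sequel, $\emptyset\ne A\subset X$, $F:A\times A\rightrightarrows Y$, and $E$ is an improvement set. Write $F(x,A)=\bigcup_{y\in A}F(x,y)$. The unified generalized vector equilibrium problem of [7] asks for $\bar x\in A$ with
$$\text{(UGVEP)}\qquad F(\bar x,A)\cap(-E)=\emptyset.$$

**Definition 2.5** ([7]). The set of weakly efficient solutions of (UGVEP) is
$$WE(F,A;E)=\{x\in A\mid F(x,A)\cap(-\operatorname{cor}(E))=\emptyset\}.$$

## 3. Scalarization

We begin with a sandwich lemma for an arbitrary triple $(W,P,q)$.

**Lemma 3.1.** Let $f$ be $\delta$-admissible and $\eta\ge\min\{1,4\nu\delta\}$. Then there is $\varphi\in\Phi$ with $f\le\varphi+\eta\|\cdot\|$. For this $\varphi$, we have $s_{\varphi,\eta}\ge0$ on $\{f\ge0\}$.

**Proof.** The second assertion follows from the first by Lemma 2.2 and the monotonicity of $f$. If $\eta\ge1$, every $\varphi\in\Phi$ works, by (2). So assume $4\nu\delta\le\eta<1$.

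Fix $\varphi_0\in\Phi$ and put $g=f-\varphi_0$. Then $g$ is positively homogeneous, satisfies (1), and $|g|\le\|\cdot\|$. Call a finite family $(w_i)$ *null* if $\|\sum_iw_i\|=0$. Let $\kappa\in[0,1]$ be the least nonnegative number such that
$$\sum_ig(w_i)\le\kappa\sum_i\|w_i\|\quad\text{for every null family }(w_i).\tag{4}$$

*Step 1: $\kappa\le2\nu\delta$.* If $\delta=0$, then $\sum_ig(w_i)\le g(\sum_iw_i)=0$ for every null family, so $\kappa=0$. Let $\delta>0$, so that $\nu<\infty$.

Take a null family. Members with $\|w_i\|=0$ contribute nothing to (4), so we may assume that the family is nonempty and has no such members. Put $m=\sum_i\|w_i\|$, and let $U$ equal $w_i/\|w_i\|$ with probability $\|w_i\|/m$. Then
$$\|U\|=1,\qquad\|\mathbb EU\|=0,\qquad\mathbb Eg(U)=\frac1m\sum_ig(w_i).$$

Let $\bar U_k$ be the average of $2^k$ independent copies of $U$. Then $\|\bar U_k\|\le1$, and $\bar U_{k+1}$ is distributed as the average of two independent copies of $\bar U_k$. By (1), $\mathbb Eg(\bar U_{k+1})\ge\mathbb Eg(\bar U_k)-\delta$. Therefore
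$$\mathbb Eg(U)\le\mathbb Eg(\bar U_\nu)+\nu\delta.\tag{5}$$

The values of $\bar U_\nu$, multiplied by their probabilities, form a null family. So (4) gives $\mathbb Eg(\bar U_\nu)\le\kappa\,\mathbb E\|\bar U_\nu\|$. Let $n=2^\nu$, and let $U_j,U_j'$ be independent copies of $U$, independent of the signs. Jensen's inequality and symmetry give
$$\mathbb E\|\bar U_\nu\|\le\mathbb E\Big\|\frac1n\sum_{j=1}^n(U_j-U_j')\Big\|=\mathbb E\Big\|\frac1n\sum_{j=1}^n\varepsilon_j(U_j-U_j')\Big\|\le2r_n\le\frac12.$$
By (5), $\mathbb Eg(U)\le\kappa/2+\nu\delta$. The family was arbitrary, so $\kappa\le\kappa/2+\nu\delta$, as claimed.

*Step 2: construction of $\varphi$.* Let $(w_i)$ be any finite family, with sum $v$. Apply (4) to this family with $-v$ adjoined. Since $f(-v)\ge-\xi(v)$ and $\|v\|\le\sum_i\|w_i\|$, we obtain
$$\xi(v)+\sum_i\big(2\kappa\|w_i\|-f(w_i)\big)\ge0.\tag{6}$$
Define
$$\pi(w)=\inf\Big\{\xi\Big(w+\sum_iw_i\Big)+\sum_i\big(2\kappa\|w_i\|-f(w_i)\big)\Big\},$$
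where the infimum runs over all finite families, including the empty one. By (6) and $\xi(w+v)\ge\mu(w)+\xi(v)$, we have $\mu\le\pi\le\xi$. Scaling and concatenating families shows that $\pi$ is sublinear.

Let $\varphi\le\pi$ be linear. Then $\varphi\le\xi$, so $\varphi\in\Phi$. The family consisting of $w$ alone gives $\varphi(-w)\le\pi(-w)\le2\kappa\|w\|-f(w)$. Since $2\kappa\le\eta$, the proof is complete. □

Now let $C$ be solid and take $(W,P)=(Y,C)$ with $q\in\operatorname{cor}(C)$. For $x\in A$, $\varphi\in\Phi$ and $\eta\ge0$, put $\delta(x)=\delta(F(x,A)+E)$ and
$$S_{\varphi,\eta}(F,A;E)=\{x\in A\mid s_{\varphi,\eta}(z+e)\ge0,\ \forall z\in F(x,A),\ \forall e\in E\}.$$
With $\sigma_E(\varphi)=\inf_{e\in E}\varphi(e)$, the set $S_{\varphi,0}(F,A;E)$ consists of the points $x$ with $\varphi\ge-\sigma_E(\varphi)$ on $F(x,A)$. This is the scalar solution set $S_\varphi(F,A;E)$ of [7].

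**Theorem 3.1.** Let $q\in\operatorname{cor}(C)$, $x\in A$ and $\eta\ge\min\{1,4\nu\delta(x)\}$. Then $x\in WE(F,A;E)$ if and only if $x\in S_{\varphi,\eta}(F,A;E)$ for some $\varphi\in\Phi$. In particular, for every $F$,
$$WE(F,A;E)=\bigcup_{\varphi\in\Phi}S_{\varphi,\eta}(F,A;E),\qquad\text{where }\ \eta=\min\Big\{1,\ 4\nu\sup_{x\in A}\delta(x)\Big\}.$$

**Proof.** Put $M=F(x,A)+E$. By Lemma 2.1, $\operatorname{cor}(E)=E+\operatorname{cor}(C)$. Hence $x\in WE(F,A;E)$ if and only if $M\cap(-\operatorname{cor}(C))=\emptyset$.

Necessity. By Lemma 2.3(ii), $M\subset\{f\ge0\}$ for a $\delta(x)$-admissible $f$. Lemma 3.1 gives $\varphi\in\Phi$ with $s_{\varphi,\eta}\ge0$ on $M$.

Sufficiency. On $M$ we have $\xi\ge s_{\varphi,\eta}\ge0$, so $M$ does not meet $-\operatorname{cor}(C)$. □

**Remark 3.1.** (i) By Lemmas 2.1 and 2.3(i), $\delta(x)=0$ exactly when $F(x,\cdot)$ is v-nearly $E$-subconvexlike on $A$. In this case we may take $\eta=0$, even if $\nu=\infty$. If $0\in F(x,x)$, then $x\in S_{\varphi,0}(F,A;E)$ forces $\varphi\in E^+$. Conversely, $E^+\subset C^+$, so every nonzero element of $E^+$ is a positive multiple of an element of $\Phi$. Thus Theorem 3.1 contains [7, Theorem 3.1].

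(ii) For $\eta=1$ we get the characterization by $\xi$ in the manner of [8, 9]. Theorem 3.1 replaces $\Phi$ there by a ball of radius $4\nu\delta(x)$.

(iii) There is also a purely linear consequence. Let $E=\epsilon q+C$ with $\epsilon>0$, and suppose that $\|z\|\le b$ on $F(x,A)$. If $x$ is weakly efficient, then by Lemma 2.2 some $\varphi\in\Phi$ satisfies $\varphi(z)\ge-\epsilon-4\nu\delta(x)b$ on $F(x,A)$.

We next show that the factor $\nu$ is needed. The following lemma again concerns an arbitrary triple $(W,P,q)$.

**Lemma 3.2.** There is an absolute constant $c>0$ with the following property. If $\nu\ge1$ and $\delta>0$, then there are a $\delta$-admissible function $f$ and a finite family $(u_j)$ such that $\sum_ju_j=0$ and
$$\sum_jf(u_j)\ge c\min\{1,\nu\delta\}\sum_j\|u_j\|>0.\tag{7}$$

**Proof.** With the constants of Lemma 2.5, put
$$\tau=\frac{c_0}{32},\qquad\beta=\min\Big\{1,\frac1{512K_0\ln32}\Big\},\qquad\nu_0=2+2\log_2\frac1\beta,\qquad c=\min\Big\{\frac\tau{16},\frac1{\nu_0}\Big\}.$$

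Suppose first that $\nu<\nu_0$. Take $\varphi_0\in\Phi$, $\theta=\min\{1,2\delta\}$ and $f=(1-\theta)\varphi_0+\theta\xi$. Since $\xi(u+v)\ge\xi(u)+\xi(v)-\min\{\|u\|,\|v\|\}$, the function $f$ is $\delta$-admissible. Choose $w$ with $\|w\|=1$. Then $f(w)+f(-w)=\theta$ and $\theta/2\ge\min\{1,\nu\delta\}/\nu_0$. So (7) holds for the family $(w,-w)$. From now on let $\nu\ge\nu_0$.

*Step 1: an $\ell_1$-structure.* Let $n$ satisfy $r_n>1/4$. Choose $w_1,\dots,w_n$ with $\|w_i\|\le1$ and $\mathbb E\|\sum_i\varepsilon_iw_i\|>n/4$. After adding multiples of $q$, we may assume $\mu(w_i)=0$. Then
$$T=\{(\varphi(w_i))_{i\le n}\mid\varphi\in\Phi\}\subset[0,1]^n,$$
and $\mathbb E\,\xi(\sum_i\varepsilon_iw_i)>n/8$ by the symmetry of the signs.

Let $d$ be the largest cardinality of a set that is $2\tau$-shattered by $T$. By Lemma 2.5, $T$ is covered by $L\le32^{K_0d}$ balls of radius $\sqrt n/16$. Projecting onto the cube, we may take their centers in $[0,1]^n$. Lemma 2.4 gives $n/8<n/16+\sqrt{2n\ln L}$. Hence $\ln L>n/512$ and $d\ge\beta n$.

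If $\nu<\infty$, take $n=2^{\nu-1}$, which gives $\log_2d\ge\nu-\nu_0/2\ge\nu/2$. If $\nu=\infty$, then $d$ can be made arbitrarily large. In both cases we can arrange that
$$d\ge2,\qquad\min\{1,\delta\log_2d\}\ge\tfrac12\min\{1,\nu\delta\}.\tag{8}$$

Number the shattered set as $1,\dots,d$, with levels $h_i$. Put $v_i=w_i-(h_i+\tau)q$, and $v(a)=\sum_{i\le d}a_iv_i$ for $a\in\mathbb R^d$. For every $a$, some $\varphi\in\Phi$ satisfies $a_i\varphi(v_i)\ge\tau|a_i|$ for all $i\le d$. Therefore
$$\|v_i\|\le1,\qquad\xi(v(a))\ge\tau|a|_1,\quad\text{where }|a|_1=\sum_i|a_i|.\tag{9}$$

*Step 2: Ribe's function* [16]. Let $\chi(t)=t\log_2|t|$, with $\chi(0)=0$, and put
$$R(a)=\sum_i\chi(a_i)-\chi\Big(\sum_ia_i\Big).$$
Then $R(ta)=tR(a)$ for all real $t$. If $|a|_1=1$, then $\sum_i|\chi(a_i)|\le\log_2d$ and $|\chi(\sum_ia_i)|\le1$.

Moreover, $|\chi(s+t)-\chi(s)-\chi(t)|\le|s|+|t|$. For $s,t$ of equal sign this says that the binary entropy is at most $1$. For opposite signs with $|s|\ge|t|$, apply that case to $s=(s+t)+(-t)$. Consequently,
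$$|R(a)|\le2|a|_1\log_2d,\qquad|R(a+b)-R(a)-R(b)|\le2(|a|_1+|b|_1).\tag{10}$$

*Step 3: a monotone extension.* Put $\lambda=\frac\tau4\min\{\delta,1/\log_2d\}$ and
$$f(w)=\sup_{a\in\mathbb R^d}\{\lambda R(a)+\mu(w-v(a))\}.$$
Since $\mu(w-v(a))\le\xi(w)-\xi(v(a))$, it follows from (9) and (10) that the expression in braces is at most $\xi(w)-\frac\tau2|a|_1$. At $a=0$ it equals $\mu(w)$. So $\mu\le f\le\xi$, and the supremum may be restricted to $|a|_1\le2\|w\|/\tau$. Clearly $f$ is positively homogeneous and monotone, and $f(w+tq)=f(w)+t$.

Let $|a|_1\le2\|w\|/\tau$ and $|b|_1\le2\|w'\|/\tau$. By (10) and the superadditivity of $\mu$,
$$f(w+w')\ge\big[\lambda R(a)+\mu(w-v(a))\big]+\big[\lambda R(b)+\mu(w'-v(b))\big]-\frac{4\lambda}\tau(\|w\|+\|w'\|).$$
Taking suprema and using $4\lambda/\tau\le\delta$, we see that $f$ is $\delta$-admissible.

Finally, take $u_i=v_i$ for $1\le i\le d$ and $u_0=-\sum_iv_i$. By (9), $0<\sum_j\|u_j\|\le2d$. The function $R$ vanishes at the unit vectors, and $R(-1,\dots,-1)=d\log_2d$. Since $f(v(a))\ge\lambda R(a)$,
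$$\sum_jf(u_j)\ge\lambda d\log_2d\ge\frac\tau8\min\{1,\delta\log_2d\}\sum_j\|u_j\|.$$
Together with (8), this proves (7). □

**Theorem 3.2.** Let $C\subset Y$ be any nontrivial pointed convex cone with $q\in\operatorname{cor}(C)$. Let $\delta>0$, $E=C\setminus\{0\}$, and let $c$ be the constant of Lemma 3.2. Then there are $\emptyset\neq A\subset Y$ and $F:A\times A\rightrightarrows Y$ such that:

(i) $0\in F(x,x)$ and $\delta(x)\le\delta$ for all $x\in A$;

(ii) $WE(F,A;E)=A$;

(iii) $S_{\varphi,\eta}(F,A;E)=\emptyset$ for all $\varphi\in\Phi$ and $0\le\eta<c\min\{1,\nu\delta\}$.

**Proof.** If $\nu=0$, then (iii) is vacuous, and we take $A=\{0\}$ and $F=\{0\}$. Otherwise take $f$ and $(u_j)$ from Lemma 3.2, and put $A=\{f\ge0\}$ and $F(x,y)=\{0,y\}$.

For every $x\in A$, the set $M=F(x,A)+E=A+E$ satisfies $M\subset A\subset N(M)$. Lemma 2.3(iii) gives (i), and $f\le\xi$ gives (ii). If $S_{\varphi,\eta}(F,A;E)\ne\emptyset$, then $f\le\varphi+\eta\|\cdot\|$ by Lemma 2.3(iii). Summing over the $u_j$ and using (7), we get $\eta\ge c\min\{1,\nu\delta\}$. □

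**Remark 3.2.** For each solid cone, Theorems 3.1 and 3.2 place the radius needed for all problems of defect at most $\delta$ between $c\min\{1,\nu\delta\}$ and $4\min\{1,\nu\delta\}$. Hence either $\nu<\infty$ and this radius is $O(\delta)$, or $\nu=\infty$ and it is at least $c$ for every $\delta>0$.

**Proposition 3.1.** (i) If $\dim W=m\ge2$, then $\nu\le\lceil\log_2(m-1)\rceil+4$.

(ii) If $\mathcal H$ is an inner product space, $P=\{(t,x)\in\mathbb R\times\mathcal H\mid t\ge|x|\}$ and $q=(1,0)$, then $\nu\le4$.

(iii) If $P=\mathbb R^m_+$ with $m\ge2$ and $q=(1,\dots,1)$, then $\log_2\log_2m<\nu<\log_2\log_2m+6$.

(iv) If $P$ is the positive cone of $\ell_\infty$ and $q=(1,1,\dots)$, then $\nu=\infty$.

**Proof.** If the seminorm comes from an inner product, expanding the square gives $r_n\le n^{-1/2}$. This proves (ii), where $\|(t,x)\|=2|x|$. In (i), the space $W/\{\|\cdot\|=0\}$ has dimension at most $m-1$. By John's theorem its norm is Euclidean up to a factor $\sqrt{m-1}$, so $r_n\le\sqrt{(m-1)/n}$.

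In (iii), $\|w\|$ is the largest coordinate of $w$ minus the smallest. After adding multiples of $q$, vectors with $\|w_i\|\le1$ have all coordinates in $[-\frac12,\frac12]$. Lemma 2.4 gives $r_n\le\sqrt{2\ln m/n}$, so $\nu\le\lceil\log_2(32\ln m)\rceil<\log_2\log_2m+6$.

If $2^n\le m$, let $w_1,\dots,w_n$ be the columns of an $m\times n$ matrix with entries $\pm\frac12$ whose rows include all sign patterns. Then $\|\sum_i\varepsilon_iw_i\|=n$ for all signs, so $r_n=1$. This gives the lower bound in (iii). In $\ell_\infty$ the same construction works for every $n$, which proves (iv). □

## 4. Optimality conditions for (UGVEPC)

Let $G:A\rightrightarrows Z$ and $S=\{x\in A\mid G(x)\cap(-D)\ne\emptyset\}$. The constrained problem asks for $\bar x\in S$ with
$$\text{(UGVEPC)}\qquad F(\bar x,S)\cap(-E)=\emptyset.$$

Let $B$ be a base of $C$ in the sense of [7]. That is, $B$ is convex, $C=\operatorname{cone}(B)$, and the family $\mathcal V$ of balanced, absorbent, convex sets $V$ with $0\notin B+V$ is nonempty. For $V\in\mathcal V$, the convex cone $C_V=\operatorname{cone}(B+V)$ is pointed, and $B\subset\operatorname{cor}(C_V)$. Let $B^{st}$ be the set of linear functionals $\varphi$ with $\inf_B\varphi>0$.

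**Definition 4.1.** As in [7], $HE(F,S,B;E)$ is the set of $E$-Henig proper efficient solutions. These are the points $x\in S$ with $\operatorname{cone}(F(x,S)+E)\cap(-C_V)=\{0\}$ for some $V\in\mathcal V$. For a fixed $V\in\mathcal V$, we put
$$HE_V=\{x\in S\mid(F(x,S)+E)\cap(-\operatorname{cor}(C_V))=\emptyset\}.$$

**Lemma 4.1.** $HE(F,S,B;E)=\bigcup_{V\in\mathcal V}HE_V$ and $B^{st}=\bigcup_{V\in\mathcal V}(C_V^+\setminus\{0\})$.

**Proof.** The first equality follows from $0\notin\operatorname{cor}(C_V)$ and $C_{V/2}\setminus\{0\}\subset\operatorname{cor}(C_V)$. If $0\ne\varphi\in C_V^+$, then $\inf_B\varphi\ge\sup_V\varphi>0$. Conversely, if $t=\inf_B\varphi>0$, then $V=\{|\varphi|\le t/2\}$ belongs to $\mathcal V$ and $\varphi\in C_V^+$. □

Fix $\bar x\in S$ and $V\in\mathcal V$, and let $D$ be solid. We apply Section 2 with
$$W=Y\times Z,\qquad P=C_V\times D,\qquad q=(q_Y,q_Z)\in\operatorname{cor}(C_V)\times\operatorname{cor}(D),$$
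$$M=\bigcup_{y\in A}\big(F(\bar x,y)+E\big)\times\big(G(y)+D\big).$$
Thus $\Phi=\{(\varphi,\psi)\in C_V^+\times D^+\mid\varphi(q_Y)+\psi(q_Z)=1\}$. Both $\nu$ and $\delta(M)$ depend on $V$ and $q$.

We use the Slater condition in the normalized form
$$(q_Y,-q_Z)\in N(M).\tag{11}$$
The Slater condition of [7] always allows such a choice of $q$. Indeed, given $z_0\in G(x_0)\cap(-\operatorname{cor}(D))$ and $u_0\in F(\bar x,x_0)+E$, take $q_Z=-z_0$, and take for $q_Y$ a positive multiple of a point of $B$ so large that $q_Y-u_0\in C_V$.

**Theorem 4.1.** Suppose that:

(i) $B$ is a base of $C$, $V\in\mathcal V$, and $\bar x\in S$;

(ii) $D$ is solid and $q$ satisfies (11);

(iii) $\delta:=\delta(M)<1/4$.

Then $\bar x\in HE_V$ if and only if there is a nonempty set $\Lambda\subset\Phi$ such that
$$\inf_{(\varphi,\psi)\in\Lambda}\varphi(q_Y)>0,\tag{12}$$
$$\sup_{(\varphi,\psi)\in\Lambda}\{\varphi(u+e)+\psi(z)\}\ge0,\quad\forall y\in A,\ u\in F(\bar x,y),\ z\in G(y),\ e\in E,\tag{13}$$
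$$\operatorname{diam}\Lambda\le\min\{1,16\nu\delta\}.\tag{14}$$
Every such $\Lambda$ is contained in $B^{st}\times D^+$.

**Proof.** The last assertion follows from (12) and Lemma 4.1.

Necessity. Suppose that a point $(u+e,z+z')$ of $M$ lies in $-\operatorname{cor}(P)$, where $u\in F(\bar x,y)$, $e\in E$, $z\in G(y)$ and $z'\in D$. Then $z\in-D$, so $y\in S$, and $u+e\in-\operatorname{cor}(C_V)$. This contradicts $\bar x\in HE_V$. By Lemma 2.3(ii), we therefore have $N(M)=\{f\ge0\}$ for a $\delta$-admissible $f$. Put $a=(q_Y,0)$, and note that $\|a\|=1$.

*Case 1: $\eta:=4\nu\delta<1/4$.* Lemmas 3.1 and 2.2 give a ball $\Lambda\subset\Phi$ of radius $\eta$ such that, at each point of $N(M)$, some member of $\Lambda$ is nonnegative. This gives (13) and (14).

By (11), some $(\varphi,\psi)\in\Lambda$ satisfies $\varphi(q_Y)\ge\psi(q_Z)$, that is, $\varphi(q_Y)\ge1/2$. Since $\|a\|=1$, every $(\varphi',\psi')\in\Lambda$ satisfies $\varphi'(q_Y)\ge1/2-2\eta>0$. So (12) holds.

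*Case 2: $4\nu\delta\ge1/4$.* Put $\gamma=1/2-2\delta>0$ and
$$\Lambda=\{(\varphi,\psi)\in\Phi\mid\varphi(q_Y)\ge\gamma\}.$$
Then (12) holds, and so does (14), because $16\nu\delta\ge1$. Condition (11) says that $f(2a-q)\ge0$, so $f(a)\ge1/2$. Applying (1) to $a$ and $-a$ gives $f(-a)\le-\gamma$.

Let $w=(u,z)\in N(M)$. Choose $\varphi_1$ maximizing $\varphi(u)$ over $\{\varphi\in C_V^+\mid\varphi(q_Y)=1\}$, and $\psi_1$ maximizing $\psi(z)$ over $\{\psi\in D^+\mid\psi(q_Z)=1\}$. Put $\alpha=\varphi_1(u)$, $\beta=\psi_1(z)$ and $w'=(\alpha q_Y,\beta q_Z)$. Then $\mu(w'-w)\ge0$, so $f(w')\ge0$ by (2).

If $\alpha\ge\beta$, then $0\le f(w')\le\xi(w')=\alpha$. Hence $(\varphi_1,0)\in\Lambda$ is nonnegative at $w$. If $\alpha<\beta$, then $w'=\beta q+(\beta-\alpha)(-a)$, and so
$$0\le f(w')\le\beta-\gamma(\beta-\alpha)=\gamma\alpha+(1-\gamma)\beta.$$
Hence $(\gamma\varphi_1,(1-\gamma)\psi_1)\in\Lambda$ is nonnegative at $w$. This proves (13).

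Sufficiency. Let $\gamma>0$ be the infimum in (12), and suppose that $\bar x\notin HE_V$. Then there are $y\in S$, $u\in F(\bar x,y)$, $e\in E$ and $t>0$ with $u+e+tq_Y\in-C_V$. Take $z\in G(y)\cap(-D)$. Every $(\varphi,\psi)\in\Lambda$ satisfies $\varphi(u+e)+\psi(z)\le-t\gamma$, which contradicts (13). □

**Remark 4.1.** (i) Suppose that for every $V\in\mathcal V$ we have chosen $q$ satisfying (ii) and (iii). By Lemma 4.1, $\bar x\in HE(F,S,B;E)$ if and only if (12)–(14) hold for some $V$ and some $\Lambda$.

(ii) Assume, as in [7], that the Slater condition holds and that $y\mapsto F(\bar x,y)\times G(y)$ is v-nearly $E\times D$-subconvexlike on $A$. By Lemma 2.3(i), $\delta=0$ for all $V$ and $q$. Then $\Lambda$ is a single pair $(\varphi,\psi)\in B^{st}\times D^+$, and (13) becomes
$$\inf_{y\in A}\{\varphi(F(\bar x,y))+\psi(G(y))\}\ge-\sigma_E(\varphi).$$
Conversely, by Lemma 4.1, every pair in $B^{st}\times D^+$ is a positive multiple of an element of $\Phi$ with $\varphi(q_Y)>0$, for a suitable $V$. Thus Theorem 4.1 contains [7, Theorem 4.1].

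**Theorem 4.2.** (i) There is a problem with $Y=Z=\mathbb R$ satisfying (i) and (ii) of Theorem 4.1, with $\delta(M)=1/4$ and $\bar x\in HE_V$, for which no $\Lambda\subset\Phi$ satisfies both (12) and (13).

(ii) Let $C$, its base $B$, $V\in\mathcal V$, the solid cone $D$ and $q\in\operatorname{cor}(C_V\times D)$ be arbitrary, and let $0<\delta<1/4$. There is a problem satisfying (11), with $\delta(M)\le\delta$ and $\bar x\in HE_V$, for which every $\Lambda\subset\Phi$ satisfying (13) has
$$\operatorname{diam}\Lambda\ge\tfrac c2\min\{1,\nu\delta\}.$$

**Proof.** (i) Take $A=\mathbb R$, $C=D=\mathbb R_+$, $B=\{1\}$, $V=[-\frac12,\frac12]$, $E=(0,\infty)$, $q=(1,1)$ and $\bar x=0$. Let $G(y)=\{y\}$ and $F(x,y)=\{h(y)-h(x)\}$, where $h(y)=-y$ for $y\le0$ and $h(y)=-\sqrt y$ for $y>0$. Since $h\ge0$ on $S=(-\infty,0]$, we have $\bar x\in HE_V$.

Here $\|(\alpha,\beta)\|=|\alpha-\beta|$. The function
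$$f(\alpha,\beta)=\max\Big\{\beta,\frac{\alpha+\beta}2\Big\}=\frac{\alpha+3\beta}4+\frac{|\alpha-\beta|}4$$
is $\frac14$-admissible and nonnegative on $M$. The points $y\le0$ show that $(1,-1)\in N(M)$, which is (11). Letting $y\to0^+$ shows that $N(M)$ contains $\{\beta\ge0\}$. Hence $\{f\ge0\}\subset N(M)$, and $\delta(M)\le1/4$ by Lemma 2.3(iii).

Suppose that the infimum in (12) equals $\gamma>0$. For $y>0$ and $e=\sqrt y/2$, the supremum in (13) is at most $-\gamma\sqrt y/2+y$, which is negative for small $y$. So no $\Lambda$ satisfies both conditions. By Theorem 4.1, this forces $\delta(M)=1/4$.

(ii) Since $\|(q_Y,0)\|=1$, we have $\nu\ge1$. Take $f$ and $(u_j)$ from Lemma 3.2. Choose $\varphi_1\in C_V^+$ with $\varphi_1(q_Y)=1$, and put
$$\tilde f(u,z)=\tfrac12\big(f(u,z)+\varphi_1(u)\big).$$
Then $\tilde f$ is $\delta$-admissible. Also $\tilde f(q_Y,-q_Z)\ge0$, because $f(q_Y,-q_Z)\ge\mu(q_Y,-q_Z)=-1$.

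Let $X=W$, $A=\{\tilde f\ge0\}$, $E=C\setminus\{0\}$, $F(x,(u,z))=\{u\}$, $G(u,z)=\{z\}$ and $\bar x=0$. Then $M=A+E\times D$ and $M\subset A\subset\operatorname{vcl}(M)$. By Lemma 2.3(iii), $N(M)=A$ and $\delta(M)\le\delta$. In particular, (11) holds.

If $u\in F(\bar x,S)+E$, then $(u,0)\in A$. On the other hand, $u\in-\operatorname{cor}(C_V)$ would give $f(u,0)\le0$ and $\varphi_1(u)<0$, so $\tilde f(u,0)<0$. Therefore $\bar x\in HE_V$.

Finally, let $\Lambda$ satisfy (13), and fix $\ell\in\Lambda$. Since $\Lambda\subset P^+$, the supremum over $\Lambda$ is nonnegative on all of $M$. Lemma 2.3(iii) gives $\tilde f\le\ell+(\operatorname{diam}\Lambda)\|\cdot\|$. Sum this inequality over the $u_j$. As $\sum_ju_j=0$, we have $\sum_j\ell(u_j)=0$ and $\sum_j\tilde f(u_j)=\frac12\sum_jf(u_j)$. The assertion now follows from (7). □

**Remark 4.2.** The threshold $1/4$ is exact. The bounds on the radius and the diameter are optimal only up to absolute constant factors, and we do not claim that $4$ and $16$ are the best constants.
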